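# Nearly matching iteration bounds for kernel-function directions in linear optimization under bounded-growth steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the worst-case complexity of the search direction induced by a kernel function $\psi$ is governed by one number, the solution $\varrho$ of $-\psi'(\varrho)=\sqrt n$. We treat convex and exponentially convex kernels that satisfy a mild normalization. They include every fixed self-regular function and the kernel of Peng, Terlaky and Zhao. From a well-centered start, a large-update method reduces the duality gap by a factor $\varepsilon$ in $O(\varrho^{-1}\sqrt n\log\frac1\varepsilon)$ iterations. Conversely, for every $\delta>0$ there is a problem on which halving the gap takes $\Omega(\varrho^{\delta-1}\sqrt n)$ iterations. This lower bound imposes no neighborhood. It allows any common primal-dual step sizes under which no variable grows by more than a constant factor per step. It also allows any targets up to the initial average complementarity product, or up to a fixed fraction of it if the start is exactly central. Within this class of methods, the exponent $\frac{q+1}{2q}$ of Peng, Roos and Terlaky is exact for every barrier degree $q$, and no admissible kernel independent of $n$ achieves $O(\sqrt n)$ iterations per halving, while the direction of Peng, Terlaky and Zhao does.

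**Key words.** Linear Optimization, Interior-Point Methods, Self-Regular Functions, Kernel Functions, Large Updates, Lower Bounds

## 1 Introduction

We fix the notation first. Products, quotients and functions of vectors are taken componentwise, $e$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm. We study the linear optimization (LO) problem
$$\min\{c^Tx:\ Ax=b,\ x\ge0\},$$
where $x\in R^n$ and $A$ has full row rank. The dual slack is $s=c-A^Ty$. For a strictly feasible pair $(x,s)$ we write $w=xs$ and $\mu_{gap}=x^Ts/n$.

For the classical Newton direction, the known iteration bounds of interior-point methods (IPMs) are of order $\sqrt n$ for small updates and of order $n$ for large updates [8]. Peng, Roos and Terlaky [6] narrowed this gap by changing the direction. With a self-regular kernel of barrier degree $q$, their large-update method needs $O(q\,n^{(q+1)/(2q)}\log\frac n\varepsilon)$ iterations. Peng, Terlaky and Zhao [7] took $q=1+\log n$ and obtained a wide-neighborhood predictor-corrector method whose bound has the factor $\sqrt n\log n$. Bai, El Ghami and Roos [3] extended the large-update analysis to many other kernels, with the same best factor. Ai and Zhang [1] reached $\sqrt n$ in a wide neighborhood by another route, splitting the Newton direction into two parts with separate step sizes.

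These upper bounds do not tell us whether a stronger barrier really produces a better direction. It is conceivable that every kernel needs only $O(\sqrt n)$ iterations once the step sizes are well chosen. The lower bounds known to us do not decide the matter. Todd and Ye [9] proved that a class of long-step methods needs $\Omega(n^{1/3})$ iterations for a constant reduction of the gap. Deza, Nematollahi and Terlaky [5] obtained $\sqrt n$, up to logarithms, for methods that stay close to the central path. The exponential bound of Allamigeon et al. [2] requires an enormous reduction of the gap. None of these exceeds $\sqrt n$ per halving.

The purpose of this paper is to determine the complexity of each kernel. Let $\psi$ be admissible in the sense of Definition 2.1, and let $\varrho\in(0,1)$ solve $-\psi'(\varrho)=\sqrt n$. We prove two results.

* From a well-centered start, a large-update method along the direction of $\psi$ needs $O(\sqrt n/\varrho)$ iterations per halving of the gap (Theorem 3.2). This removes the factor $q$ for $q\le1+\log n$, and hence the factor $\log n$ for the direction of [7].
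* For every $\delta>0$, there is a problem on which every method using this direction and the affine scaling direction needs $\Omega(\sqrt n/\varrho^{1-\delta})$ iterations to halve the gap (Theorem 4.1). We assume a common primal-dual step size and a constant bound on the growth of each variable in one step. The targets must not exceed the initial $\mu_{gap}$, or a fixed fraction of it for an exactly central start. Otherwise the targets and step sizes may be chosen with full knowledge of the problem.

An informal calculation explains the number $\varrho$. If $x_i$ swings up and down $f$ times during $N$ steps, then linearization errors lower $\log w_i$ by about $f^2/N$. A problem with $n$ variables can force about $\sqrt{n/w_i}$ swings, while the kernel gives back about $|\psi'(\sqrt{w_i})|/\sqrt{w_i}$. With $N\approx f$, the two effects balance at $\sqrt{w_i}=\varrho$. The difficulty is that the products start near 1, where fast swings cannot be forced. We therefore build a cascade in which each level drains the products of the later levels, and this enables the next level to swing faster.

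Several ingredients have precedents. The inverse of $-\psi'$ occurs in the default step size of [3]. Guarding only the products that lie below a threshold is an idea of [1]. Polygonal examples and heavily repeated constraints are used in [9, 5]. Repeated folding of a planar cone is due to Ben-Tal and Nemirovski [4].

Section 2 describes the kernels and the effect of one step. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 contains concluding remarks.

## 2 Kernel functions and search directions

This section has two parts. We first specify the kernels, and then estimate how one step changes a product $w_i$.

### 2.1 Admissible kernel functions

**Definition 2.1** *Let $\Lambda\ge2$. A function $\psi\in C^1(0,\infty)$ is $\Lambda$-admissible in dimension $n$ if*

*(i) $\psi'(1)=0$, and both $\psi'(t)$ and $t\psi'(t)$ are nondecreasing;*

*(ii) $|\psi'(t)|\ge|t-1|/\Lambda$ for $\frac12\le t\le2$, and $\psi'(4)\le\Lambda$;*

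*(iii) $|\psi'(t)|\le\Lambda\sqrt n\,|t-1|$ for $|t-1|\le1/\Lambda$.*

Monotonicity of $t\psi'(t)$ means that $\psi(\exp(\cdot))$ is convex. This is the exponential convexity required of self-regular functions in [6, 7]. A fixed $C^2$ kernel with (i) and $\psi''>0$ satisfies (ii) and (iii) for all $n$, with some $\Lambda$. In particular, every fixed self-regular function is admissible.

By (i) and (ii), $-\psi'$ is strictly decreasing on $(0,1)$, and $-t\psi'(t)\ge1/(4\Lambda)$ for $t\le\frac12$. Hence the equation $-\psi'(\varrho)=\sqrt n$ has a unique solution $\varrho\in(0,1)$, which we call the *radius* of $\psi$. Moreover,
$$\varrho\sqrt n\ge\frac1{4\Lambda},\qquad\quad t|\psi'(t)|\le\varrho\sqrt n\quad(\varrho\le t\le1).\tag{1}$$

The main examples are the kernels $\psi_q$ given by
$$\psi_q'(t)=t-t^{-q},\qquad 1\le q\le1+\log n .$$
The choice $q=1$ gives the classical Newton direction, and $q=1+\log n$ gives the kernel of [7]. All these kernels are 8-admissible. Indeed, (i) and (ii) are immediate, and for $t\ge7/8$ we have $\psi_q''(t)\le1+q(8/7)^{q+1}\le8\sqrt n$. Since $\sqrt n\le\varrho^{-q}\le2\sqrt n$, the radius satisfies
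$$n^{1/(2q)}\le1/\varrho\le2n^{1/(2q)}.\tag{2}$$

### 2.2 The effect of one step

Given a target $\mu>0$, put $v=\sqrt{xs/\mu}$. The direction induced by $\psi$ solves
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\psi'(v).\tag{3}$$
The scaled vectors $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ are orthogonal, and $d_x+d_s=-\psi'(v)$. By a step with target $\mu=0$ we mean an affine scaling step, for which the last right-hand side in (3) is $-xs$.

A *run* is a sequence of strictly feasible pairs. Each pair is obtained from the previous one as $(x^+,s^+)=(x,s)+\alpha(\Delta x,\Delta s)$, with some target $\mu\ge0$ and some $\alpha>0$. A step is *$K$-bounded* if
$$x^+\le Kx,\qquad s^+\le Ks.$$
Such a step may end arbitrarily close to the boundary. Every strictly feasible affine scaling step is 2-bounded, by (4) below. So is every step with $\alpha\|\psi'(v)\|\le v_{\min}$, which covers the default step sizes of [3, 6, 7].

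Put $r_i=-\alpha\psi'(v_i)/v_i$, or $r_i=-\alpha$ if $\mu=0$, and let $h_i=x_i^+/x_i-1$.

**Lemma 2.2** *Every step satisfies $r_i>-2$ and*
$$\frac{x_i^+}{x_i}+\frac{s_i^+}{s_i}=2+r_i,\qquad w_i^+\le\Big(1+\frac{r_i}2\Big)^2w_i.\tag{4}$$
*If the step is $K$-bounded, then*
$$\log\frac{w_i^+}{w_i}\le K\max\{r_i,0\}-\frac{h_i^2}2.\tag{5}$$

**Proof:** Dividing the last equation of (3) by $xs$ gives the identity in (4). Positivity gives $r_i>-2$, and the arithmetic-geometric mean inequality gives the inequality in (4). Next,
$$\log\frac{w_i^+}{w_i}\le\frac{w_i^+}{w_i}-1=r_i+h_i(r_i-h_i)\le r_i+\frac{r_i^2}2-\frac{h_i^2}2 .$$
For a $K$-bounded step, $-2<r_i\le2K-2$. On this interval $r_i+r_i^2/2\le K\max\{r_i,0\}$. □

## 3 A large-update method

In this section we state the algorithm and bound its number of steps. The kernel supplies the direction, but progress is measured by a different function, which depends on the kernel only through $\varrho$.

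### 3.1 The algorithm

Let $\gamma=1/(4+4\Lambda^2)$.

**Algorithm 3.1**

> **Input:** a $\Lambda$-admissible kernel with radius $\varrho$; an accuracy $\varepsilon\in(0,\frac12]$; a strictly feasible pair $(x,s)=(x^0,s^0)$ with $w_{\max}\le16\,w_{\min}$.
>
> Set $\mu:=w_{\max}/4$.
>
> **while** $x^Ts>\varepsilon\,(x^0)^Ts^0$ **do**
> > Set $\mu:=\mu/4$.
> >
> > **while** $v_{\max}>2$ **do**
> > > Solve (3) and take the step of size
> > > $$\alpha=\frac{\gamma\min\{v_{\min},\varrho\}}{\max\{\|\psi'(v)\|,\sqrt n\}}.$$

### 3.2 Complexity of the algorithm

**Theorem 3.2** *Algorithm 3.1 stops after $O\big(\varrho^{-1}\sqrt n\log\frac1\varepsilon\big)$ steps, with a constant that depends only on $\Lambda$. All its steps are strictly feasible and 2-bounded.*

**Proof:** Write $g=-\psi'(v)$ and $\underline v=\min\{v_{\min},\varrho\}$. By orthogonality, $\alpha\|d_x\|$ and $\alpha\|d_s\|$ are at most $\alpha\|g\|\le\gamma\underline v$. So every variable changes by a factor in $[1-\gamma,1+\gamma]$, which proves the last assertion.

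After $j$ outer iterations we have $w\le4^{-j}w^0_{\max}e$. Thus there are $O(\log\frac1\varepsilon)$ outer iterations.

Each inner loop starts with $v\le4e$. By (4), $v^+\le v+\alpha g/2$. Hence a component that is at most 2 stays at most 2, and a component above 2 falls by at least $\alpha/(2\Lambda)$. It follows that $v\le4e$ throughout, and that the step sizes of one inner loop add up to at most $4\Lambda+1$.

Let $\tilde g$ be the subvector of $g$ on the indices with $v_i<1$. By (ii),
$$\|g\|^2\le\|\tilde g\|^2+\Lambda^2n.$$
Call a step *regular* if $\|\tilde g\|<\sqrt n$, and *corrective* otherwise. In a regular step we have $v_{\min}>\varrho$, and so $\alpha\ge\gamma\varrho/\sqrt{(1+\Lambda^2)n}$. Each inner loop therefore contains $O(\sqrt n/\varrho)$ regular steps. We show that corrective steps never outnumber regular ones.

Define
$$\Phi=\sum_if(v_i^2),\qquad f(u)=\int_{\min\{u,1\}}^1\frac{d\zeta}{\min\{\zeta,\varrho^2\}} .$$
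Then $\Phi\ge0$, and $\Phi=0$ before the first step. An update of $\mu$ does not increase $\Phi$. For a step we have
$$(v^+)^2=\hat u+\alpha^2d_xd_s,\qquad \hat u=v^2+\alpha vg.$$

We first note that $\alpha|g_i|\le|v_i-1|$. If $|v_i-1|\le1/\Lambda$, this follows from (iii) and $\alpha\le\gamma/\sqrt n$. Otherwise it follows from $\alpha|g_i|\le\gamma\le1/\Lambda$. Consequently $\hat u_i\ge1$ if $v_i\ge1$, while $v_i^2\le\hat u_i\le\min\{1,2v_i^2\}$ if $v_i<1$.

Put $\underline v_i=\min\{v_i,\varrho\}$. For $v_i<1$ we claim that
$$g_i\underline v_i^2/v_i\le\underline v\,\|g\|.$$
If $v_{\min}\ge\varrho$, the left-hand side is at most $\varrho g_i$. If $v_{\min}<\varrho$, then by (i) it is at most $v_ig_i\le v_{\min}|\psi'(v_{\min})|$. This proves the claim, and we obtain
$$\Phi-\sum_if(\hat u_i)\ \ge\ \sum_{v_i<1}\frac{\alpha v_ig_i}{2\underline v_i^2}\ \ge\ \frac{\alpha\|\tilde g\|^2}{2\underline v\,\|g\|}.$$
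In a corrective step, the last expression equals $\gamma\|\tilde g\|^2/(2\|g\|^2)$, which is at least $\gamma/(2+2\Lambda^2)=2\gamma^2$.

It remains to add the second-order term. We have $\hat u_i\ge\underline v^2$ and
$$\alpha^2\sum_i|d_x^id_s^i|\le\alpha^2\|g\|^2/2\le\gamma^2\underline v^2/2.$$
On $[\underline v^2/2,\infty)$ the function $f$ has Lipschitz constant $2/\underline v^2$. So this term raises $\Phi$ by at most $\gamma^2$.

Thus a regular step raises $\Phi$ by at most $\gamma^2$, and a corrective step lowers it by at least $\gamma^2$. Since $\Phi\ge0$, the theorem follows. □

## 4 A lower bound

The section has four parts. We state the result and construct the problem, count slow oscillations, show how they produce faster ones, and finally bound the number of occasions on which this mechanism fails.

### 4.1 The result and the problem

**Theorem 4.1** *Fix $\delta\in(0,1)$, $\beta\in(0,\frac12]$, $K\ge2$ and $\Lambda\ge2$. There are $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $\psi$ be $\Lambda$-admissible with radius $\varrho$. Then there is an LO problem with $n$ variables on which every run with $K$-bounded steps needs at least*
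$$c_0\,\frac{\sqrt n}{\varrho^{1-\delta}}$$
*steps to halve the duality gap, in each of the following cases:*

*(a) the run starts at a specified point of the central path, and all targets are at most $(1-\beta)\mu^0_{gap}$;*

*(b) the run starts at a specified point with $\|w/\mu^0_{gap}-e\|_\infty\le\beta$, and all targets are at most $\mu^0_{gap}$.*

Case (a) covers large-update methods. Case (b) also admits pure centering steps. Algorithm 3.1 is covered by both.

Throughout the section $n$ is large, and implied constants depend only on $\delta,\beta,K,\Lambda$. We put
$$\sigma=1-\frac\beta{11},\qquad D=\Big\lceil\frac5\delta\Big\rceil,\qquad\kappa=\frac1{200KD},$$
$$B_0=\big\lceil7(2/\kappa)^{D/2}\big\rceil,\qquad B=\max\{B_0,\lfloor\varrho^{-1/D}\rfloor\},\qquad m=D(B+2),$$
$$R_d=mK^2\Big(\frac\kappa{2B^2}\Big)^{d-2}\quad(d\ge1),\qquad E=2R_1+(m+1)K^2,$$
$$J=\Big\lfloor\sqrt{\frac{\kappa n}{3E}}\Big\rfloor,\qquad\eta=\frac2J,\qquad M=n-\lfloor n/10\rfloor-(J+1)-m.$$
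By (1) and $D\ge6$, we have $B=O(n^{1/12})$. Hence $E=\Theta(B^3)$, $J=\Theta(\sqrt{n/B^3})$ and $\eta\log J=o(1)$. Also $M\ge0.85n$ and $M\eta^2\ge7E/\kappa$.

The problem has three groups of nonnegative variables.

*The track* consists of $\xi_1,\dots,\xi_M$ and $\lambda_0,\dots,\lambda_J$. With $\tau_j=j\eta$, its equations are
$$\sum_j\lambda_j=1,\qquad M\sum_j\tau_j\lambda_j-\sum_i\xi_i=0.\tag{6}$$
The cost of $\lambda_j$ is $M\tau_j^2/2$, and the cost of $\xi_i$ is zero.

*The cascade* has levels $d=1,\dots,D$. Level $d$ consists of $u_{d,0},\dots,u_{d,B+1}$. Let $p_0=-1$ and $p_{B+1}=1$, and let $p_1,\dots,p_B$ be equally spaced from $-\frac12$ to $\frac12$. The cost of $u_{d,j}$ is $R_dp_j^2$. The *input* of level $d$ is
$$I_d=(H_d,U_d)=\sum_ju_{d,j}(1,p_j),$$
and its *position* is $U_d/H_d$. Define
$$O_1=(1,0),\qquad O_2=O_3=O_4=(0,0),\qquad O_j=(1,(-1)^j)\ \text{ for all other }j.$$
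The equations of the cascade are
$$I_1=\sum_j\lambda_j(1,(-1)^j),\qquad I_{d+1}=\sum_ju_{d,j}O_j\quad(1\le d<D).\tag{7}$$

*The padding* consists of $\lfloor n/10\rfloor$ variables of zero cost, whose sum is required to be $\lfloor n/10\rfloor$.

All inputs lie in the cone $\mathcal C=\{(H,U):|U|\le H\}$, and $1=H_1\ge H_2\ge\cdots$. For any $(H,U)\in\mathcal C$, levels $d,\dots,D$ have a nonnegative solution with $I_d=(H,U)$. We call it a *completion*. The cost of every completion lies in $[0,2R_dH]$.

An input in the interior of $\mathcal C$ can be represented with positive variables, and the next input is then interior too. So the problem is strictly feasible. Its feasible set is bounded and its equations are independent, so the central path exists.

In case (a) we start at the central point with $w=e$. In case (b) we use the same point, except that the common dual slack of the padding is $1-\beta$. This point satisfies the condition in (b) and has $\mu^0_{gap}\le\sigma$. In both cases, then, all targets are at most $\sigma$ and the initial gap is at most $n$. The padding plays no further role.

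### 4.2 The motion along the track

All $\xi_i$ have the same dual slack $z$, the multiplier of the second equation in (6). They are equal at the start, and by (4) they remain equal. Denote their common value by $\xi=\sum_j\tau_j\lambda_j$, and put $\nu=\xi z$.

While $\nu>\sqrt\sigma$, the gap is at least $M\nu>n/2$. It therefore suffices to bound from below the first time $N$ at which $\nu\le\sqrt\sigma$. Shortening a step keeps it $K$-bounded, so we may assume that $\nu=\sqrt\sigma$ at time $N$. We consider only the times $0,\dots,N$. Let $-\theta_k$ be the value of $r_i$ for the variables $\xi_i$ in step $k$.

**Lemma 4.2** *We have $\theta_k>0$, $\sum_k\theta_k\le1$ and $\nu\le1$. All products are at most $K^2$. There is a constant $C_0$ such that, in step $k$,*
$$r_i\le C_0\,\theta_k\,\frac{\varrho\sqrt n}{w_i}\qquad\text{whenever }w_i\ge\varrho^2.\tag{8}$$

**Proof:** Since $\nu$ exceeds the target, $\theta_k>0$. By (4), $\nu^+\le\nu\exp(-\theta_k)$. Hence $\nu\le1$ and $\sum_k\theta_k\le\log(1/\sqrt\sigma)\le1$.

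A product that is at least the target does not increase, by (4). A product below the target is at most $K^2$ after the step. This proves the bound on the products.

For (8) we may assume that $\mu>0$ and $v_i<1$, since otherwise $r_i\le0$. Put $\bar v=\sqrt{\nu/\mu}\ge\sigma^{-1/4}$. We have $v_i\ge\sqrt{w_i}\ge\varrho$ and $\bar v/v_i\le1/\sqrt{w_i}$. By (1) and (ii),
$$\frac{r_i}{\theta_k}=\frac{|\psi'(v_i)|}{\psi'(\bar v)}\cdot\frac{\bar v}{v_i}\le\frac\Lambda{\sigma^{-1/4}-1}\cdot\frac{\varrho\sqrt n}{w_i}.\qquad\square$$

The next lemma says that a concentrated mass with bounded growth cannot jump over an index. For masses $\pi_j(k)\ge0$, write $\pi_{<j}$ and $\pi_{>j}$ for the partial sums on either side of $j$. A time $k$ is a *visit* to $j$ if $\pi_{<j}(k)+\pi_{>j}(k)\le(K+1)\kappa$. Note that $(K+1)\kappa\le0.01$. Time intervals are called *disjoint* if they share no step.

**Lemma 4.3** *Suppose that on $[k_0,k_1]$ the total mass is at least $0.99$ and $\pi_j(k+1)\le K\pi_j(k)$. Suppose that at each time the mass outside some pair $\{i,i+1\}$ is at most $\kappa$. Let $j_0<j_1$ satisfy $\pi_{>j_0}(k_0)\le\kappa$ and $\pi_{<j_1}(k_1)\le\kappa$.*

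*Then there are disjoint subintervals $T_j$, $j_0\le j<j_1$, such that $T_j$ begins with a visit to $j$, ends with a visit to $j+1$, and has $\pi_{<j}\le\kappa$ throughout.*

**Proof:** For every $j$ and every time, one of $\pi_{<j}$ and $\pi_{>j}$ is at most $\kappa$. For $j_0\le j\le j_1$, call $k$ an *entry* to $j$ if $\pi_{<j}(k)\le\kappa$ and either $k=k_0$ or $\pi_{<j}(k-1)>\kappa$.

Every entry is a visit. For $k=k_0$ this follows from the hypothesis. Otherwise $\pi_{>j}(k-1)\le\kappa$, and so $\pi_{>j}(k)\le K\kappa$.

The first entry $f_j$ to $j$ exists, and $f_j\le f_{j+1}$. Let $T_j$ end at $f_{j+1}$ and begin at the last entry to $j$ that is not later than $f_{j+1}$. Since $\pi_{<j}(f_{j+1})\le\kappa$, we have $\pi_{<j}\le\kappa$ on all of $T_j$. Finally, $T_j\subseteq[f_j,f_{j+1}]$, so the intervals are disjoint. □

Let $W_d$ be the sum of the products of all variables in levels $d,\dots,D$. A *sweep of level $d$* is a time interval such that

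* $H_d\ge1-(d-1)\kappa$ and $W_d\le R_{d+1}$ throughout the interval;
* the position of level $d$ is at most $-0.9$ at its beginning and at least $0.9$ at its end.

**Lemma 4.4** *There are at least $a_1:=(1-\sigma^{1/4})/(3\eta)$ disjoint sweeps of level 1.*

**Proof:** Write (7) as $\Gamma u=\sum_j\lambda_jP_j$. Let $\bar y$ be its multiplier and $\bar c$ the cost vector of $u$. The dual slack of $u$ is $\bar c-\Gamma^T\bar y>0$. Multiplying it by a completion of $(1,(-1)^j)$ shows that
$$\epsilon_j:=2R_1-\bar y^TP_j\ge0.$$
Multiplying it by the current $u$ shows that
$$\sum_j\lambda_j\epsilon_j=2R_1-\bar c^Tu+W_1\le2R_1+mK^2.$$

The dual slack of $\lambda_j$ has the form $Q_j+y'-\epsilon_j$, where $Q_j=\frac M2(\tau_j-z)^2$ and $y'$ does not depend on $j$. These slacks are positive, so $y'\ge-\min_lQ_l$. Therefore
$$\lambda_j\big(Q_j-\min_lQ_l\big)\le\lambda_j(Q_j+y')\le K^2+\lambda_j\epsilon_j\le E.$$

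Choose $i$ with $\min\{z,2\}\in[\tau_i,\tau_{i+1}]$. If $j$ is at distance $l\ge1$ from $\{i,i+1\}$, then $Q_j$ exceeds $Q_i$ or $Q_{i+1}$ by at least $M\eta^2l^2/2$. Hence $\lambda_j\le2\kappa/(7l^2)$. Summing over $j$, we see that the mass of $\lambda$ outside $\{i,i+1\}$ is at most $\kappa$, and that
$$|\xi-\min\{z,2\}|=O(\eta\log J)=o(1).$$
Since $\xi z\le1$, it follows that $z<2$ and $z=\sqrt\nu+o(1)$.

Thus $z$ moves from $1+o(1)$ to $\sigma^{1/4}+o(1)$. Apply Lemma 4.3, with the order of the indices reversed, to the $j$ for which $\tau_j$ lies strictly between these two values of $z$. We obtain at least $a_1$ disjoint intervals that lead from a visit to an odd index to a visit to an even index. On each of them the position of level 1 moves from at most $-0.98$ to at least $0.98$. Moreover, $H_1=1$ and $W_1\le mK^2=R_2$ at all times. □

### 4.3 The structure of a sweep

A sweep of level $d$ is *good* if $W_d\le R_{d+2}$ throughout, and *bad* otherwise.

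**Lemma 4.5** *Consider a sweep $[k_0,k_1]$ of level $d<D$.*

*(a) If it is good, it contains at least $B/3$ disjoint sweeps of level $d+1$.*

*(b) Among the variables of levels $d,\dots,D$, let $S$ consist of those whose largest primal value in the sweep is at least four times the smallest. There are times $k,k'$ in the sweep such that the remaining variables of these levels satisfy*
$$\sum_{i\notin S}w_i(k)\le12\kappa\,W_d(k').$$

**Proof:** We use the identity $s^T(x-x')=c^T(x-x')$, valid whenever $Ax'=Ax$.

At any time of the sweep, let the position of level $d$ lie in $[p_i,p_{i+1}]$. Define $x'$ by representing $I_d$ with $u_{d,i}$ and $u_{d,i+1}$ alone, completing the later levels, and leaving all other variables unchanged. Then $s^T(x-x')\le W_d$. The cost of level $d$ in $x$ exceeds its cost in $x'$ by
$$R_d\sum_ju_{d,j}(p_j-p_i)(p_j-p_{i+1})\ \ge\ \frac{2R_d}{B^2}F=\frac{4R_{d+1}}\kappa F,$$
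where $F$ is the mass of level $d$ outside $\{i,i+1\}$. The later levels cost at least $0$ in $x$ and at most $2R_{d+1}$ in $x'$. Hence
$$F\le\kappa\,\frac{W_d+2R_{d+1}}{4R_{d+1}}\le\kappa.$$
If $i\in\{2,3\}$, then the later levels of $x'$ have input zero and cost zero. Since $H_{d+1}=H_d-u_{d,2}-u_{d,3}-u_{d,4}$, in this case we get
$$H_{d+1}\le F\le\frac{\kappa W_d}{4R_{d+1}}.\tag{9}$$

At time $k_0$ we have $i=0$ and $u_{d,0}\ge0.8H_d$. At time $k_1$ we have $i=B$ and $u_{d,B+1}\ge0.8H_d$. So Lemma 4.3 applies to $\pi_j=u_{d,j}$, with $j_0=1$ and $j_1=B$.

(a) Take $T_j$ for odd $j$ with $5\le j<B$. There are at least $B/3$ such $j$. On $T_j$ we have $H_{d+1}\ge H_d-\kappa$, and $W_{d+1}\le R_{d+2}$ because the sweep is good. At the beginning of $T_j$ we have $H_{d+1}+U_{d+1}\le0.02$, and at its end $H_{d+1}-U_{d+1}\le0.02$. Hence $T_j$ is a sweep of level $d+1$.

(b) Every variable of level $d$ exceeds $\frac12$ at some time of the sweep, and is at most $\kappa$ at $k_0$ or at $k_1$. So all of level $d$ belongs to $S$.

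Let $k$ be a visit to 1, and let $k'$ be a visit to 3. At time $k$ we have $H_{d+1}-|U_{d+1}|\ge u_{d,1}\ge0.98$. At time $k'$ we have $i\in\{2,3\}$, so (9) holds. With $\chi=1/(4H_{d+1}(k'))$, it follows that
$$I_{d+1}(k)-\chi I_{d+1}(k')\in\mathcal C.$$
Let $x''$ be a completion of this vector on the levels after $d$. On these levels, $\chi x(k')+x''$ is a completion of $I_{d+1}(k)$, so it costs at most $2R_{d+1}$. The identity above, with sums over the levels after $d$, gives
$$\chi\sum_is_i(k)x_i(k')\le W_{d+1}(k)+2R_{d+1}\le3R_{d+1}.$$
By (9), $\sum_is_i(k)x_i(k')\le3\kappa W_d(k')$. For $i\notin S$ we have $x_i(k)<4x_i(k')$, and the assertion follows. □

### 4.4 Bad sweeps and the iteration bound

Part (b) of the last lemma shows that the variables which carry most of $W_d$ must swing. By (5), their products then shrink. This limits the number of bad sweeps. Put
$$\omega_d=\frac{R_{d+2}}{48m}=\frac{K^2}{48}\Big(\frac\kappa{2B^2}\Big)^d .$$

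**Lemma 4.6** *Let $d<D$ and $\omega_d\ge K^2\varrho^2$. If there are $b$ disjoint bad sweeps of level $d$, then*
$$b^2=O\big(N\varrho\sqrt n/\omega_d\big).$$

**Proof:** Write $\omega=\omega_d$. For the variables of levels $d,\dots,D$, define
$$G(k)=\frac{C_0K^3\varrho\sqrt n}\omega\sum_{l<k}\theta_l,\qquad\varphi_i(k)=\max\{w_i(k),\omega\}\exp(-G(k)),\qquad Z=\sum_i\varphi_i .$$
Each $\varphi_i$ is nonincreasing. If $w_i\ge\omega/K^2$, this follows from (5) and (8). Otherwise $w_i^+\le\omega$.

We claim that every bad sweep $[k_0,k_1]$, with $\ell=k_1-k_0$ steps, satisfies
$$\log\frac{Z(k_0)}{Z(k_1)}+G(k_1)-G(k_0)\ge\frac1{40\ell}.\tag{10}$$
Both terms are nonnegative, so we may assume that both are at most $\log2$. For the proof of (10), subtract a constant from $G$ so that $G(k_0)=0$, and put $V=Z(k_0)$. Throughout the sweep,
$$V/2-m\omega\le W_d\le2V.$$
The sweep is bad, so $2V\ge48m\omega$, that is, $m\omega\le V/24$. With $S$ and $k$ as in Lemma 4.5(b),
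$$\sum_{i\in S}w_i(k)\ge\frac V2-\frac V{24}-24\kappa V\ge\frac V3.$$
Since $\varphi_i(k_0)\ge\varphi_i(k)\ge w_i(k)/2$, we obtain
$$\sum_{i\in S}(\varphi_i(k_0)-\omega)\ge\frac V6-\frac V{24}=\frac V8.\tag{11}$$

Fix $i\in S$. Since $x_i$ changes by a factor of at least 4, we have $\sum|h_i|\ge\frac34$ over the sweep, and hence $\sum h_i^2\ge1/(2\ell)$. If $w_i\le\omega$ at some time of the sweep, then $\varphi_i(k_1)\le\omega$. Otherwise (5) and (8) give $\varphi_i(k_1)\le\exp(-1/(4\ell))\,\varphi_i(k_0)$. In both cases
$$\varphi_i(k_0)-\varphi_i(k_1)\ge\frac{\varphi_i(k_0)-\omega}{5\ell}.$$
Together with (11), this gives $Z(k_0)-Z(k_1)\ge V/(40\ell)$, which proves (10).

Now sum (10) over the bad sweeps, with the original $G$. The products of the cascade start at 1. So by (1) and Lemma 4.2,
$$\sum\frac1{40\ell}\le\log\max\{1,1/\omega\}+2G(N)=O\big(\varrho\sqrt n/\omega\big).$$
Finally, $b^2\le(\sum\ell)(\sum1/\ell)$ and $\sum\ell\le N$. □

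**Proof of Theorem 4.1:** If $\varrho^{-1/D}<B_0$, then $B$ and $1/\varrho$ are bounded. Lemma 4.4 gives $N\ge a_1=\Theta(\sqrt n)$, which suffices.

Suppose now that $B=\lfloor\varrho^{-1/D}\rfloor\ge B_0$. The choice of $B_0$ gives
$$\omega_d\ge K^2B^{-2D}\ge K^2\varrho^2\qquad(d<D),$$
so Lemma 4.6 applies. Put $a_d=a_1(B/6)^{d-1}$. Then
$$a_d^2=\Theta(nB^{2d-5}),\qquad a_d^2\,\omega_d=\Theta(nB^{-5}).$$
Hence there is a constant $c_1>0$ with the following property. If $N\le c_1\sqrt n/(\varrho B^5)$, then for every $d<D$ there are at most $a_d/2$ disjoint bad sweeps of level $d$.

Under this condition, we show by induction that there are at least $a_d$ disjoint sweeps of level $d$. Lemma 4.4 gives the case $d=1$. Given $a_d$ such sweeps, at least $a_d/2$ are good. By Lemma 4.5(a), they contain at least $a_dB/6=a_{d+1}$ disjoint sweeps of level $d+1$.

Every sweep contains a step, so $N\ge a_D=\Theta(\sqrt n/(\varrho B^{5/2}))$. Thus, whether or not the condition holds,
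$$N=\Omega\Big(\frac{\sqrt n}{\varrho B^5}\Big)=\Omega\Big(\frac{\sqrt n}{\varrho^{1-\delta}}\Big).\qquad\square$$

**Remark 4.7** The direction enters the proof only through Lemmas 2.2 and 4.2. The same bound therefore holds if every step uses its own $\Lambda$-admissible kernel of radius at most $\varrho$.

We close with the consequences for particular kernels.

**Corollary 4.8** *Fix $K\ge2$, and consider the worst-case number of $K$-bounded steps that the best choice of targets and step sizes needs to halve the gap. The starting points and targets are restricted as in case (a), or as in case (b), of Theorem 4.1, with $\beta$ fixed.*

1. *For $\psi_q$ with fixed $q\ge1$, this number is $n^{(q+1)/(2q)-o(1)}$.*
2. *For $\psi_q$ with $1\le q=q(n)\le1+\log n$, it is $O(\sqrt n)$ if and only if $q=\Omega(\log n)$. For the kernel of [7] it is $\Theta(\sqrt n)$.*
3. *For an admissible kernel that does not depend on $n$, it is never $O(\sqrt n)$.*
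4. *For $\psi(t)=\frac{t^2-1}2+\exp(\frac1t-1)-1$, it is $\sqrt n(\log n)^{1-o(1)}$.*

**Proof:** Apply Theorems 3.2 and 4.1, the latter for every $\delta>0$. Items 1 and 2 follow from (2). In item 3, $\varrho\to0$ as $n\to\infty$. In item 4, the kernel satisfies (i), has $\psi''>0$, and has $1/\varrho=\Theta(\log n)$. □

For comparison, the bound obtained in [3] for the kernel in item 4 has the factor $\sqrt n\log^2n$.

## 5 Conclusions

For admissible kernels and steps of bounded growth, halving the duality gap takes between $\sqrt n/\varrho^{1-\delta}$ and $\sqrt n/\varrho$ iterations in the worst case, up to constants and under the stated conditions on the start and the targets. In this class, the dependence on the barrier degree found in [6] is a property of the directions themselves. The logarithmic degree chosen in [7] has the smallest order that permits $O(\sqrt n)$ iterations, and the extra factor $\log n$ is not inherent in that direction.

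Some questions remain open. The lower bound loses a factor $\varrho^\delta$, and it concerns one halving, so it does not show that the factor $\log\frac1\varepsilon$ is necessary. It does not cover separate primal and dual step sizes, higher-order corrections, or line searches that let a variable grow by an unbounded factor in one step. On the other side, Algorithm 3.1 uses its own inner stopping rule, and we have not shown that its iterates stay in the wide neighborhood used in [7].
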